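\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{remark}{Remark}
\newcommand{\Ical}{\mathcal I_{\mathrm{cal}}}
\newcommand{\Itest}{\mathcal I_{\mathrm{test}}}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\renewcommand{\hat}{\widehat}

\title{Sums of Bounded Labels Selected After Symmetric Calibration\\ Have Prediction Intervals of Minimax Length $n^{7/8}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symmetric calibration gives prediction intervals for sums of unknown labels. Its guarantee is lost when the index set, such as a route, is chosen using the calibration labels. We show that valid inference remains possible for an arbitrary selection rule. Fix $n$ labels in $[-1,1]$ and reveal each by a fair coin flip. For any rule that selects at most $L$ indices and can be rerun on subsamples, we construct an interval for the selected sum with finite-sample coverage $1-\alpha$ and length $O_\alpha(L^{1/2}n^{3/8})$. The rule sees every revealed label, its choice is left unchanged, and it need not be stable. For $L=n$ the length is $O_\alpha(n^{7/8})$. We prove that this order is optimal for the worst-case rule, at every sufficiently small fixed $\alpha$. If exactly half of the labels are revealed instead, the worst-case length has order $n$. Thus the random size of the calibration set is what permits inference after arbitrary selection.
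\end{abstract}

\section{Introduction}

Prediction intervals are often computed in order to make a decision, and the quantity that matters is then the cost of the decision taken. In a partly observed traffic network this is the sum of the edge costs on a chosen route. Luo and Zhou~\cite{luo} introduced Conformalized Interval Arithmetic (CIA) with symmetric calibration to predict such sums. They point out that its coverage guarantee is compromised if one takes the route with the smallest upper bound. The same difficulty arises if the calibration labels are used to retrain the predictor, or are passed to the shortest path algorithm.

The usual remedies restrict the decision maker. They hide some labels from the selection, randomize it, or assume that it is stable. There is a reason for this: at a fixed sample size, the error of an unstable learning algorithm can be impossible to estimate from its training data~\cite{gastpar}.

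We show that this obstruction disappears under the coin-flip split used in the analysis of CIA. Our method, \emph{replay calibration}, puts the calibration labels in random order and reruns the selection rule on some prefixes. Each of these earlier selections can be checked against the labels that follow it. A failed check is used to correct a vector of imputed labels, and a potential argument shows that few checks can fail. The actual selection cannot be checked, since no labels follow it. But the calibration size fluctuates by about $\sqrt n$, so the actual selection occurs at a random time and is unlikely to be one of the few failures.

Our contributions are the following. Throughout, the labels are fixed and bounded, and probability refers to the random split and any randomization of the algorithms.
\begin{enumerate}
\item For every rule that can be rerun on subsamples and selects at most $L$ indices, we give a valid interval of length $O_\alpha(L^{1/2}n^{3/8})$ under the coin-flip split. It takes $O_\alpha(n^{1/4})$ calls to the rule. The length is $o(L)$ when $L\gg n^{3/4}$.
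\item For unrestricted subsets and small fixed $\alpha$, we prove a matching lower bound of order $n^{7/8}$. It applies to all methods, including those that know the rule completely.
\item We show that two designs which are treated as nearly the same in~\cite{luo} behave very differently after selection. The minimax length has order $n^{7/8}$ for coin flips and order $n$ for an exactly balanced split. We also find the rate between these cases.
\end{enumerate}

\section{Preliminary and Problem Setup}

\subsection{Symmetric Calibration}

We condition on the features and on any separate training set. The remaining samples are indexed by $[n]$, and their labels form a fixed vector $y\in[-1,1]^n$. They may also be rescaled residuals of a pretrained model. Some bound is needed, because even a fixed route may contain one enormous unobserved cost.

The indices are divided into an observed set $\Ical$ and an unobserved set $\Itest$. Write $N=|\Ical|$. We always assume that the law of $N$ is known and does not depend on $y$, and that $\Ical$ is uniform given $N$. In the \emph{coin-flip split}, each index joins $\Ical$ independently with probability $1/2$. In the \emph{balanced split}, $N=\lfloor n/2\rfloor$. Theorem~1 of~\cite{luo} uses the first design and their Algorithm~1 uses the second.

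\subsection{Problem Setup and a Naive Approach}

A \emph{selection rule} $\mathcal A$ is a measurable, possibly randomized map. It takes any set $D\subseteq[n]$ with its labels $y_D$ and returns weights
\[
 x=\mathcal A(D,y_D)\in[-1,1]^n,\qquad \|x\|_1\le L,
\]
where $L\le n$ is known. The main example is the indicator of a route with at most $L$ edges. The rule may train a model, calibrate it, and optimize over its predictions. The actual selection is $\hat x=\mathcal A(\Ical,y_{\Ical})$.

An interval $\mathcal C$, computed from the observed data, $\hat x$ and the rule, is \emph{valid} for $\mathcal A$ if
\begin{equation}\label{eq:valid}
 \PP\big(\ip{\hat x}{y}\in\mathcal C\big)\ge1-\alpha\qquad\text{for every }y\in[-1,1]^n.
\end{equation}
The interval $[-L,L]$ is always valid, and the question is how much shorter one can be.

A naive approach withholds $\tau$ calibration labels, runs the rule on the rest, and estimates the resulting sum from the withheld labels. The error has order at most $\sqrt{nL/\tau}$. However, this evaluates a different selection. Restoring even one label may change the route completely.

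\section{Replay Calibration}

Order $\Ical$ uniformly at random as $i_1,\dots,i_N$, and let $A_k=\{i_1,\dots,i_k\}$. If $x=\mathcal A(A_k,y_{A_k})$ and $k+\tau\le N$, then
\begin{equation}\label{eq:check}
 H_k(x)=\sum_{i\in A_k}x_iy_i+\frac{n-k}{\tau}\sum_{t=k+1}^{k+\tau}x_{i_t}y_{i_t}
\end{equation}
is computable. It is the usual holdout estimate of $\ip xy$. We use these estimates to train a vector $\theta$, and report an interval around $\ip{\hat x}{\theta}$.

The amount of randomness in $N$ is measured by a number $W\ge1$ such that
\begin{equation}\label{eq:W}
 d_{\mathrm{TV}}(N,N+1)=\frac12\sum_{k\in\mathbb Z}\big|\PP(N=k)-\PP(N=k-1)\big|\le\frac1W .
\end{equation}
For a unimodal law the left side equals $\max_k\PP(N=k)$. For the coin-flip split we may therefore take $W=\sqrt n$. Define
\begin{equation}\label{eq:par}
 w=8\sqrt{nL}\left(\frac{\log(20/\alpha)}{\alpha W}\right)^{1/4},\qquad
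 \tau=\left\lceil\frac{64\,nL\log(20/\alpha)}{w^2}\right\rceil,\qquad
 B=\left\lceil\frac W\tau\right\rceil .
\end{equation}
We divide the sample sizes into blocks of $\tau$ consecutive values, and the blocks into epochs of $B$ consecutive blocks. Algorithm~\ref{alg} replays alternate blocks of the epoch containing $N$.

\begin{algorithm}[ht]
\caption{Replay Calibration}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\Ical$, $y_{\Ical}$, the rule $\mathcal A$, its selection $\hat x$, and the parameters~\eqref{eq:par}.
\STATE If $w\ge L$, return $[-L,L]$.
\STATE Order $\Ical$ at random. Set $\theta\leftarrow0$, $b^*\leftarrow\lfloor N/\tau\rfloor$ and $b_0\leftarrow B\lfloor b^*/B\rfloor$.
\FOR{each $b$ with $b_0\le b\le b^*-2$ and $b\equiv b^*\pmod 2$, in increasing order}
\STATE Draw $k$ uniformly from $\{b\tau,\dots,(b+1)\tau-1\}$.
\STATE Run $x\leftarrow\mathcal A(A_k,y_{A_k})$ with fresh randomness, and set $\hat e\leftarrow H_k(x)-\ip x\theta$.
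\STATE If $|\hat e|>3w/4$, set $\theta\leftarrow\theta+\frac{w}{2L}\sgn(\hat e)\,x$.
\ENDFOR
\STATE \textbf{Output:} $\mathcal C=[\ip{\hat x}{\theta}-w,\ \ip{\hat x}{\theta}+w]$.
\end{algorithmic}
\end{algorithm}

The length comes from a count. A justified update lowers $\|y-\theta\|_2^2$ by order $w^2/L$, so there are at most about $nL/w^2$ of them. Noticing an error of size $w$ takes about $nL/w^2$ further labels. Hence the prediction is wrong at no more than about $(nL/w^2)^2$ sample sizes per epoch. We need this number to be at most of order $\alpha W$.

\begin{theorem}\label{thm:upper}
Let $\alpha\in(0,1)$, and suppose
\begin{itemize}
\item[(a)] $\Ical$ is uniform given its size $N$, and $N$ satisfies~\eqref{eq:W};
\item[(b)] on every input, $\mathcal A$ returns $x\in[-1,1]^n$ with $\|x\|_1\le L$.
\end{itemize}
Then the interval of Algorithm~\ref{alg} satisfies~\eqref{eq:valid}. It has length at most $2w$ and uses at most $\sqrt{W/\alpha}$ further calls to $\mathcal A$. For the coin-flip split its length is at most
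\[
 16\,L^{1/2}n^{3/8}\left(\frac{\log(20/\alpha)}{\alpha}\right)^{1/4}.
\]
\end{theorem}

In particular, with probability at least $1-\alpha$ the upper endpoint bounds the cost of the chosen route and exceeds it by at most $2w$.

\section{Optimality}

Algorithm~\ref{alg} reruns the rule along a single chain of subsamples, and it checks against few labels. One might expect to do better by using all subsamples or by inspecting the rule. The next theorem shows that the order of the length cannot be improved.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,\alpha_0,n_0>0$ with the following property. Let $n\ge n_0$ and $0<\alpha\le\alpha_0$. Suppose that $\Ical$ is uniform given $N$, and that
\[
 \PP(k_1\le N\le k_1+V)\ge\tfrac12
\]
for some integers $k_1\in[n/4,3n/4]$ and $1\le V\le n/8$. Then there is a deterministic rule selecting subsets of $[n]$ such that every interval valid for it satisfies, for some $y\in[-1,1]^n$,
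\[
 \PP\Big(|\mathcal C|\ge c\,n\min\{1,(\alpha V)^{-1/4}\}\Big)\ge\alpha .
\]
\end{theorem}

The construction superimposes many weak random codes. A different amount of side information is supplied for each code, so that with sufficient probability one of them is on the verge of being decoded. The rule selects a set whose sum depends on the unresolved codeword. A high-dimensional linear nuisance term absorbs all but $O(V)$ of the observations.

Let $\ell_n(\alpha)$ be the infimum of the numbers $\ell$ such that every subset-valued rule has a valid interval of length always at most $\ell$. Theorem~\ref{thm:upper} with $L=n$ and Theorem~\ref{thm:lower} give the following rates.

\begin{corollary}\label{cor}
Fix $0<\alpha\le\alpha_0$. As $n\to\infty$,
\[
 \ell_n(\alpha)\asymp
 \begin{cases}
 n^{7/8}&\text{for the coin-flip split},\\
 n&\text{for the balanced split},\\
 nV^{-1/4}&\text{if $N-\lfloor n/2\rfloor$ is uniform on $\{0,\dots,V-1\}$, where $1\le V\le n/8$}.
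 \end{cases}
\]
\end{corollary}

For the first lower bound, take $k_1=\lceil n/2-\sqrt n\rceil$ and $V=\lceil2\sqrt n\rceil$, and use Chebyshev's inequality. In all three cases the two theorems also agree in their dependence on $\alpha$, up to a factor of order $\log^{1/4}(20/\alpha)$.

\begin{remark}
The guarantee averages over $N$, and it must. Theorem~\ref{thm:lower} shows that coverage conditional on $N=\lfloor n/2\rfloor$ requires length of order $n$ for some rules. Luo and Zhou remark that the balanced split complicates their proof. After selection, it changes what is achievable.
\end{remark}

\section{Extensions}

\subsection{Vector Labels}

\begin{prop}\label{prop:vector}
Theorem~\ref{thm:upper} holds with the same constants when $y_i$ and $x_i$ lie in the Euclidean unit ball of any dimension, $\sum_i\|x_i\|\le L$, and each product $x_iy_i$ is read as an inner product.
\end{prop}

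Indeed, the proof uses only $|\ip{x_i}{y_i}|\le\|x_i\|\le1$, $\sum_i\|x_i\|\le L$ and $\sum_i\|y_i\|^2\le n$.

\subsection{Small Subsets}

For fixed $\alpha$ and coin flips, Theorem~\ref{thm:upper} gives length $o(L)$ when $L\gg n^{3/4}$. A polynomial restriction of this kind is necessary.

\begin{prop}\label{prop:small}
There is an absolute constant $\alpha_1>0$ such that the following holds for the coin-flip split, $2\le L\le n^{2/3}$ with $L$ an integer, and $\alpha\le\alpha_1$. For some rule selecting at most $L$ indices, every valid interval has length at least $L/16$ with probability at least $\alpha_1$, for some $y\in\{0,1\}^n$.
\end{prop}

We have not located the threshold between $n^{2/3}$ and $n^{3/4}$.

\section{Related Work}

\paragraph{Prediction of Sums.} CIA~\cite{luo} treats exchangeable groups. Batch predictive inference~\cite{lee} treats functions of an exchangeable test batch. For the mean of a fixed bounded population, finite-sample intervals now attain the Gaussian width~\cite{martinez}. These guarantees do not cover an index set chosen arbitrarily from the calibration labels.

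\paragraph{Robust Route Planning.} Conformal robust optimization~\cite{patel} and its regret-based refinement~\cite{zhao} calibrate on repeated instances of an optimization problem. We have one partly observed instance. Gupta, Huang and Rusmevichientong~\cite{gupta} also evaluate a decision on the data used to make it, with guarantees for stable policies and weakly coupled problems.

\paragraph{Inference After Selection.} General approaches use simultaneous coverage~\cite{berk} or stability~\cite{dwork,zrnic}. Guarantees for leave-one-out estimates also rest on stability~\cite{kearns}. The closest negative result is due to Gastpar, Nachum, Shafer and Weinberger~\cite{gastpar}, who exhibit algorithms whose error cannot be estimated at a fixed sample size. The balanced case of Corollary~\ref{cor} is a finite-population form of that phenomenon. To our knowledge, the positive result for arbitrary rules under coin flips and its sharp rate are new.

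\paragraph{Online Learning and Random Times.} Several ingredients of Algorithm~\ref{alg} are known. Checking a fit on later samples is progressive validation~\cite{blum}. Correcting a synthetic data vector whenever it misanswers a query comes from private query release~\cite{hardt,gru}. Interleaving learners is a standard way to handle delayed feedback~\cite{weinberger}. The benefit of predicting at a random time appears in selective prediction~\cite{drucker,qiao}. It also underlies the pinning lemma~\cite{montanari}, which suggested Theorem~\ref{thm:upper} and whose averaging argument we use in Lemma~\ref{lem}. The codes in our lower bound are sparse superposition codes~\cite{joseph}.

\section{Application}

Both examples use the coin-flip split and a fixed $\alpha$.

\subsection{Application 1: Cost of an Optimized Route}

Suppose a network has $n$ edges with bounded costs. A model is trained on all observed edges, and a path, tour or spanning tree with at most $L$ edges is chosen from its output. The choice may be the route with the smallest CIA upper bound. Theorem~\ref{thm:upper} covers the true cost of that choice with error $O_\alpha(L^{1/2}n^{3/8})$.

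For tours and spanning trees in networks of bounded degree, this is $O_\alpha(n^{-1/8})$ per selected edge. Taking $x_i\in[0,1]$ to be the assigned load on edge $i$ gives error $O_\alpha(n^{7/8})$ for the total cost of a traffic assignment.

The lower bound is a routing statement too. Connect $n$ stages in series. Give stage $i$ one edge of unknown cost $1+y_i$ and a parallel edge of known cost $1$. Every subset of $[n]$ then describes a route, and that route is shortest for suitable predicted costs.

\subsection{Application 2: Accuracy of a Transductive Classifier}

Let $y_i$ be the one-hot vector of the class of node $i$. Train any classifier on all observed nodes. Let $x_i$ be its one-hot prediction on unobserved nodes and zero elsewhere. Then $\ip{\hat x}{y}$ counts its correct test predictions. Proposition~\ref{prop:vector} covers this count with error $O_\alpha(n^{7/8})$, for any number of classes and with no labels withheld from the final classifier.

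\section{Conclusion}

For bounded labels revealed by fair coin flips, a sum chosen by any rule that can be rerun admits a valid interval of length $O_\alpha(n^{7/8})$. For small fixed $\alpha$ this order is optimal, whereas a balanced split forces order $n$.

These are worst-case results. The constants make our interval useful only for very large $n$, and we report no experiments. The hard instance uses an artificial rule and the low-order digits of real labels. The optimal rates for binary labels, and for particular rules such as plug-in shortest paths, remain open.

\appendix

\section{Proof of Theorem 1}

Assume $w<L$, since the other case is immediate. Put $\lambda=2\log(20/\alpha)$ and $\gamma=nL/w^2\ge1$. Then $32\lambda\gamma\le\tau\le33\lambda\gamma$ and $\gamma^2=\alpha W/(2048\lambda)$. Hence
\begin{equation}\label{eq:budget}
 \frac{24\gamma\tau}{W}\le\frac{792}{2048}\,\alpha\le\frac\alpha2 .
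\end{equation}
In particular $B\ge2$ and $W\le B\tau\le2W$. The number of calls is at most $B/2\le W/(32\lambda\gamma)\le\sqrt{W/\alpha}$.

\paragraph{Step 1: one process for all sample sizes.} Generate a uniform permutation $i_1,\dots,i_n$ independently of $N$, and let $\Ical=A_N$. Put $A_k=[n]$ for $k>n$. Let $x^{(k)}=\mathcal A(A_k,y_{A_k})$, with independent seeds. For $k+\tau>n$, define $H_k(x)=\ip xy$. The algorithm never uses these extra values.

For each $b\ge0$, draw $k_b$ independently and uniformly from block $b$, the set $\{b\tau,\dots,(b+1)\tau-1\}$. Set $\theta_b=0$ in the first two blocks of each epoch. Define
\[
 e_b=\ip{x^{(k_b)}}{y-\theta_b},\qquad \hat e_b=H_{k_b}(x^{(k_b)})-\ip{x^{(k_b)}}{\theta_b}.
\]
Let $\theta_b^+$ be the result of applying the update in Algorithm~\ref{alg} to $\theta_b$. Put $\theta_{b+2}=\theta_b^+$ whenever $b+2$ is in the same epoch as $b$.

This process is independent of $N$. When $N=k$, the algorithm ends with $\theta_{\lfloor k/\tau\rfloor}$. Its miscoverage is therefore $\sum_kp_kq_k$, where
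\[
 p_k=\PP(N=k),\qquad q_k=\PP\big(|\ip{x^{(k)}}{y-\theta_{\lfloor k/\tau\rfloor}}|>w\big).
\]
Since $k_b$ is independent of the pair $(\theta_b,(x^{(k)})_k)$,
\begin{equation}\label{eq:probe}
 \sum_{k\in\text{block }b}q_k=\tau\,\PP(|e_b|>w).
\end{equation}

\paragraph{Step 2: accuracy of a check.} Let $u_b=4|\hat e_b-e_b|/w$. Condition on $k_b=k\le n-\tau$, on $A_k$ and on $x=x^{(k)}$. The next $\tau$ indices are a uniform sample without replacement from $[n]\setminus A_k$. For a uniform index $i$ in that set, $X=x_iy_i$ satisfies $|X|\le1$ and $\EE X^2\le L/(n-k)$.

Put $\eta=4\lambda(n-k)/(w\tau)$, so that $\eta\le w/(8L)\le1$. The inequality $e^t\le1+t+t^2$ for $|t|\le1$ gives $\EE e^{\pm\eta(X-\EE X)}\le e^{\eta^2\EE X^2}$. The expectation of a convex function of a sample sum is no larger without replacement than with replacement~\cite[Theorem 4]{hoeffding}. Thus
\[
 \EE e^{\lambda u_b}\le2\exp\Big(\frac{\tau\eta^2L}{n-k}\Big)\le2e^{16\lambda^2\gamma/\tau}\le2e^{\lambda/2}.
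\]
If $k>n-\tau$, then $u_b=0$. Since $u\one\{u>1\}\le e^{\lambda(u-1)}$, we obtain
\begin{equation}\label{eq:tail}
 \EE\big[u_b\one\{u_b>1\}\big]\le2e^{-\lambda/2}=\alpha/10 .
\end{equation}

\paragraph{Step 3: counting errors.} Let $I_b=\one\{|\hat e_b|>3w/4\}$. If $I_b=1$, then $\sgn(\hat e_b)e_b\ge(3-u_b)w/4$. Using $\|x\|_2^2\le L$, we have in all cases
\[
 \|y-\theta_b^+\|_2^2-\|y-\theta_b\|_2^2\le\frac{w^2}{4L}(u_b-2)I_b\le\frac{w^2}{4L}\big((u_b-1)_+-I_b\big).
\]
Sum this over the even blocks of an epoch and over its odd blocks. Each sum telescopes from a potential $\|y\|_2^2\le n$, so
\[
 \sum_bI_b\le8\gamma+\sum_b(u_b-1)_+ .
\]
Also $\one\{|e_b|>w\}\le I_b+\one\{u_b>1\}$. By~\eqref{eq:probe} and~\eqref{eq:tail}, every epoch $E$, viewed as a set of $B\tau$ sample sizes, satisfies
\[
 \sum_{k\in E}q_k\le8\gamma\tau+B\tau\alpha/10 .
\]

\paragraph{Step 4: averaging over $N$.} The maximum of $p_k$ on an epoch is at most its average there plus its variation there. So~\eqref{eq:W} gives $\sum_E\max_{k\in E}p_k\le1/(B\tau)+2/W$. With~\eqref{eq:budget},
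\[
 \sum_kp_kq_k\le\Big(\frac1{B\tau}+\frac2W\Big)\Big(8\gamma\tau+\frac{B\tau\alpha}{10}\Big)\le\frac{24\gamma\tau}W+\frac\alpha2\le\alpha .\tag*{\qed}
\]

\section{Proof of Theorem 2}

The symbols $C,c_1,c_2$ denote positive absolute constants, and $C$ may change between occurrences.

\subsection{A Code That Is Nearly Decoded}

Fix integers $1\le P\le V$, and put
\[
 a=P^{-1/2},\qquad M=\lceil e^{60(V/P+1)}\rceil,\qquad R=\lceil72\log(30M)\rceil\le CV/P .
\]
Consider the following \emph{reduced experiment}. The dimension $j$ is a random integer with any law on $[V,2V]$. The messages $J_1,\dots,J_P$ are independent and uniform on $[M]$, independently of $j$. Given these, $\tilde\xi$ and $\tilde h(l,m)$, for $l\in[P]$ and $m\in[M]$, are independent standard Gaussian vectors in $\mathbb R^j$. We observe $j$, all the $\tilde h(l,m)$, and
\[
 \tilde\xi+a\sum_{l=1}^P\tilde h(l,J_l).
\]

We also observe $r_l\in\{0,\dots,R\}$ \emph{hints} about message $l$. A hint consists of $M$ bits. Bit $m$ is one with probability $2/3$ if $m=J_l$, and with probability $1/2$ otherwise. Given the messages, all hint bits are independent of each other and of everything else.

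Let $\pi_l$ be the posterior probability vector of $J_l$, and let $\mu_l=\max_m\pi_l(m)$. Call message $l$ \emph{ambiguous} if $\mu_l\in[1/6,2/3]$.

\begin{lemma}\label{lem}
For some deterministic $r=(r_1,\dots,r_P)$, the probability that some message is ambiguous is at least $c_1\min\{1,P^2/V\}$.
\end{lemma}

\begin{proof}
Generate $R$ hints for every message, and reveal the first $r_l$. Call $l$ \emph{critical} if $\mu_l\in[1/3,1/2]$. We first show that each message is likely to become critical at some point. We then show that it seldom does so together with many others.

\emph{Passing through the critical range.} Fix the numbers of hints for the other messages, and write $\mu_l(t)$ for $\mu_l$ when $r_l=t$. Note that $\EE\mu_l(t)$ is the best probability of guessing $J_l$.

Let $t=0$. Even given all other messages, the information about $J_l$ is at most $a^2\EE j/2\le V/P$. Fano's inequality gives $\EE\mu_l(0)\le(V/P+\log2)/\log M\le1/60$.

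For $t=R$, guess the index with the most ones among the hints. Hoeffding's inequality at the threshold $7R/12$ gives $\EE(1-\mu_l(R))\le Me^{-R/72}\le1/30$. By Markov's inequality,
\begin{equation}\label{eq:cross}
 \PP\big(\mu_l(0)<1/3\le\mu_l(R)\big)\ge0.9 .
\end{equation}
Let $t^*$ be the first $t$ with $\mu_l(t)\ge1/3$, or $R$ if there is none. A hint multiplies each unnormalized posterior weight by $2/3$ or $4/3$, so it at most doubles the odds of any index. On the event in~\eqref{eq:cross}, message $l$ is therefore critical at $t^*$, and $t^*\ge1$.

\emph{Effect on other messages.} Draw the $r_l$ independently from
\[
 \nu_\kappa=\tfrac12\,\mathrm{Unif}\{1,\dots,R\}+\tfrac\kappa2\,\delta_R+\tfrac{1-\kappa}2\,\delta_0,\qquad\kappa\in[1/2,1],
\]
and treat them as observed. Put $\Pi=(\pi_1,\dots,\pi_P)$ and $\Psi(\kappa)=\EE\|\Pi\|_2^2\in[0,P]$. By the mean value theorem, we can fix $\kappa$ with $\Psi'(\kappa)\le2P$.

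For a fixed $l$, let $\Pi(t)$ be the value of $\Pi$ when $r_l$ is replaced by $t$. This is a martingale in $t$. Differentiating the product law and using symmetry between the messages,
\[
 \Psi'(\kappa)=\frac P2\big(\EE\|\Pi(R)\|_2^2-\EE\|\Pi(0)\|_2^2\big).
\]
Optional stopping now gives
\begin{equation}\label{eq:move}
 \EE\|\Pi(R)-\Pi(t^*)\|_2^2\le\EE\|\Pi(R)-\Pi(0)\|_2^2\le4 .
\end{equation}

\emph{Counting.} Let $\varepsilon$ be the probability that some message is ambiguous under this random $r$. Suppose $\varepsilon\le1/20$. Since $\nu_\kappa(R)\ge1/4$, the probability that some message is ambiguous when $r_l$ is replaced by $R$ is at most $4\varepsilon\le0.2$. Combining this with~\eqref{eq:cross} and~\eqref{eq:move}, the following hold together with probability at least $1/2$:
\begin{itemize}
\item $t^*\ge1$ and message $l$ is critical at $t^*$;
\item $\|\Pi(R)-\Pi(t^*)\|_2^2\le20$;
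\item no message is ambiguous at $t=R$.
\end{itemize}
On this event, the posterior vector of every message critical at $t^*$ moves by at least $1/6$ between $t^*$ and $R$. So there are at most $720$ such messages.

Independently, $r_l$ takes any given value in $[R]$ with probability at least $1/(2R)$. Hence, with probability at least $1/(4R)$, message $l$ is critical under $r$ and at most $720$ messages are. Summing over $l$ gives $720\varepsilon\ge P/(4R)$.

In either case $\varepsilon\ge\min\{1/20,\ P/(2880R)\}$. Some deterministic $r$ does at least as well as the average.
\end{proof}

\subsection{The Labels and the Rule}

We may assume that $V$ exceeds a large absolute constant. Enlarging it to that constant preserves the hypothesis when $n_0$ is large, and changes only $c$. Set
\[
 \alpha_0=c_1/40,\qquad P=\big\lceil\sqrt{40\alpha V/c_1}\,\big\rceil\le\big\lceil\sqrt V\big\rceil,\qquad d=k_1-V\ge n/8,\qquad\sigma^2=V/d\le1 .
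\]
Then $a=P^{-1/2}$ is at least a constant times $\min\{1,(\alpha V)^{-1/4}\}$.

Let $\mathcal W$ be the event $k_1\le N\le k_1+V$. On $\mathcal W$ we have $j=N-d\in[V,2V]$ and $|\Itest|\ge n/8$. Apply Lemma~\ref{lem} to the law of $j$ given $\mathcal W$. It provides $r$ for which the probability of ambiguity is at least $40\alpha$.

\paragraph{Labels.} Draw the following independently of $A=\Ical$. Take messages $J_l$ with $r_l$ hints as above. Independently, take standard Gaussian vectors $\xi,h(l,m)\in\mathbb R^n$, a standard Gaussian $n\times d$ matrix $G$ with rows $g_i$, and $\beta\sim N(0,T^2I_d)$. The scale $T$ will be chosen last. Put
\[
 e=\xi+a\sum_lh(l,J_l),\qquad z=G\beta+\sigma e,\qquad y_i=\frac{\lfloor n\sin z_i\rfloor+\Phi(z_i)}{2n},
\]
where $\Phi$ is the standard normal distribution function. Then $y_i\in[-1,1]$ and $|y_i-\frac12\sin z_i|\le1/(2n)$. The fractional part of $2ny_i$ determines $z_i$.

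Let $\Omega$ consist of $G$, all the $h(l,m)$, and the hints. We regard $\Omega$ as known. It will eventually be fixed and built into the rule.

\paragraph{Reduction.} Work on $\mathcal W$. Let the $j$ columns of $U$, a function of $(A,G)$, be an orthonormal basis of the orthogonal complement of the column space of $G_A$. Observing $y_A$ is equivalent to observing
\[
 \hat\beta=(G_A^\top G_A)^{-1}G_A^\top z_A\qquad\text{and}\qquad U^\top z_A/\sigma=U^\top e_A .
\]
Given all the underlying variables except $\beta$, the vector $\hat\beta$ is a shift of $N(0,T^2I_d)$, and the shift does not depend on $T$.

Define an auxiliary law $\QQ$ as follows. On $\mathcal W$, draw $\hat\beta\sim N(0,T^2I_d)$ independently of those variables and solve for $\beta$. Off $\mathcal W$, change nothing. The total variation distance between $\QQ$ and the true law tends to zero as $T\to\infty$. We work under $\QQ$ until the last step.

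Given $(A,G)$, the projections $U^\top\xi_A$ and $U^\top h(l,m)_A$ are independent standard Gaussian vectors in $\mathbb R^j$. The remaining Gaussian components and $\hat\beta$ are independent of these projections, the messages and the hints. This has two consequences:
\begin{itemize}
\item the posterior of the messages given $(\Omega,A,y_A)$ is that of the reduced experiment;
\item given $A$, the variables of the reduced experiment are independent of $G$.
\end{itemize}
Let $\mathcal E$ be the event that $\mathcal W$ holds and some message is ambiguous. Then $\QQ(\mathcal E)\ge20\alpha$.

For $i\notin A$, let $v_i=G_A(G_A^\top G_A)^{-1}g_i$, extended by zero to $\mathbb R^n$. With $\one_i$ the $i$th coordinate vector, set
\[
 \phi_i=\ip{g_i}{\hat\beta},\qquad s_i=\sigma\sqrt{1+\|v_i\|^2},\qquad\omega_i=\frac{\one_i-v_i}{\sqrt{1+\|v_i\|^2}} .
\]
These quantities are observable. The unit vector $\omega_i$ is orthogonal to the columns of $U$, also extended by zero, and
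\begin{equation}\label{eq:z}
 z_i=\phi_i+s_i\ip{\omega_i}{e}.
\end{equation}

\paragraph{Rule.} On $\mathcal E$, let $l$ be the first ambiguous message and $m$ its first most probable value. Put $\mathcal G=\{i\notin A:1/2\le s_i\le2\}$ and select
\[
 \hat S=\big\{i\in\mathcal G:\ \cos(\phi_i)\,\ip{\omega_i}{h(l,m)}>0\big\}.
\]
On all other inputs, select the empty set.

\subsection{The Selected Sum Is Ambiguous}

We use two facts about Wishart matrices~\cite{muirhead,rosen}. Given $A$, and for distinct $i,i'\notin A$,
\begin{equation}\label{eq:wishart}
 \|v_i\|^2\overset{\mathrm{law}}=\frac{\chi^2_d}{\chi^2_{j+1}},\qquad
 \EE\ip{v_i}{v_{i'}}^2=\EE\operatorname{tr}\big[(G_A^\top G_A)^{-2}\big]=\frac{d(N-1)}{j(j-1)(j-3)},
\end{equation}
where the two chi-square variables are independent. Both facts remain true given $A$ and $\mathcal E$, by the independence noted above.

Since $d\ge V$ and $V\le j\le2V$, the first fact shows that each $i\notin A$ belongs to $\mathcal G$ with probability at least $0.99$ once $V$ is large. Markov's inequality gives
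\begin{equation}\label{eq:good}
 \QQ\big(|\mathcal G|\ge n/16\mid\mathcal E\big)\ge0.98 .
\end{equation}

Let $Z=\sum_{i\in\hat S}\sin z_i$. Condition on $A$, $G$ and all variables of the reduced experiment, including the messages. This fixes $l$, $m$ and $\mathcal G$. For each $i\notin A$, the projections of $\xi$ and of all the vectors $h(l',m')$ onto $\omega_i$ still form a standard Gaussian vector. For distinct $i,i'\in\mathcal G$, the two vectors have cross-covariance $\rho_{ii'}I$, where
\[
 \rho_{ii'}^2=\ip{\omega_i}{\omega_{i'}}^2\le16\sigma^4\ip{v_i}{v_{i'}}^2 .
\]

The phases $\phi_i$ are independent of these vectors. Any two rows of $G$ are almost surely linearly independent. So, as $T\to\infty$, any two phases taken modulo $2\pi$ converge in total variation to independent uniform variables. By~\eqref{eq:z}, averaging $\one\{i\in\hat S\}\sin z_i$ over a uniform phase gives
\[
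 F_i=\frac1\pi\,\sgn\big(\ip{\omega_i}{h(l,m)}\big)\,\sin\big(s_i\ip{\omega_i}{e}\big).
\]

If $J_l\ne m$, then $\EE F_i=0$. If $J_l=m$, then $\ip{\omega_i}{e}$ equals $a\ip{\omega_i}{h(l,m)}$ plus an independent $N(0,2-a^2)$ variable. With $\zeta\sim N(0,1)$, the mean of $F_i$ is then
\[
 \Gamma_i=\frac1\pi\,e^{-s_i^2(2-a^2)/2}\,\EE\sin(s_ia|\zeta|)\ge c_2a .
\]
To see the inequality, note that $f(t)=\EE\sin(t|\zeta|)$ solves $f'(t)=\sqrt{2/\pi}-tf(t)$ with $f(0)=0$. Hence $f(t)\ge\sqrt{2/\pi}\,te^{-t^2/2}$ for $t\ge0$. The sum $\Gamma=\sum_{i\in\mathcal G}\Gamma_i$ is observable and is at least $c_2a|\mathcal G|$.

Each $F_i$ is an even function of its Gaussian vector and is bounded by one. Its Hermite expansion has no linear term, so $|\operatorname{Cov}(F_i,F_{i'})|\le\rho_{ii'}^2$. By~\eqref{eq:wishart} and bounded convergence,
\[
 \limsup_{T\to\infty}\EE_{\QQ}\Big[\big(Z-\Gamma\one\{J_l=m\}\big)^2\,\Big|\,\mathcal E\Big]
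 \le4n+\frac{16\sigma^4n^3d}{V(V-1)(V-3)}\le\frac{Cn^2}V .
\]
Since $1/(a^2V)=P/V\le2/\sqrt V$, Chebyshev's inequality gives, for large $V$ and then large $T$,
\begin{equation}\label{eq:noise}
 \QQ\Big(\big|Z-\Gamma\one\{J_l=m\}\big|>c_2an/64\ \Big|\ \mathcal E\Big)\le0.01 .
\end{equation}

Draw a conditionally independent copy $(J',y')$ of $(J,y)$ given $(\Omega,A,y_A)$, and define $Z'$ from it. On $\mathcal E$, exactly one of $J_l,J_l'$ equals $m$ with conditional probability $2\mu_l(1-\mu_l)\ge5/18$. Apply~\eqref{eq:good} once and~\eqref{eq:noise} twice. Given $\mathcal E$, we then have $|Z-Z'|\ge c_2an/32$ with probability at least $5/18-0.04>1/5$.

The selected sum differs from $Z/2$ by at most $1/2$, and $an\ge n^{3/4}/2$. For large $n$ and $\ell=c_2an/100$, it follows that
\begin{equation}\label{eq:gap}
 \QQ(\mathcal F)\ge4\alpha,\qquad\text{where}\quad\mathcal F=\Big\{\Big|\sum_{i\in\hat S}(y_i-y_i')\Big|\ge\ell\Big\}.
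\end{equation}

\paragraph{Fixing the rule.} Let $\Delta(\Omega)$ be the total variation distance between the true and auxiliary laws of $(A,y)$ given $\Omega$. The law of $\Omega$ is the same under both. Take $T$ so large that $\EE\Delta(\Omega)\le\alpha/3$. By~\eqref{eq:gap}, we can fix a value of $\Omega$ with
\[
 \QQ(\mathcal F\mid\Omega)-3\Delta(\Omega)\ge3\alpha .
\]
This value defines a deterministic rule.

Let $\mathcal C$ be valid for that rule. Under the true law given $\Omega$, the labels are independent of $A$, so the miscoverage is at most $\alpha$. Under $\QQ$ given $\Omega$, it is at most $\alpha+\Delta(\Omega)$ for each of $y$ and $y'$. An interval covering both sums has length at least $\ell$ on $\mathcal F$. Returning to the true law,
\[
 \PP(|\mathcal C|\ge\ell\mid\Omega)\ge\QQ(\mathcal F\mid\Omega)-2\alpha-3\Delta(\Omega)\ge\alpha .
\]
The left side is an average over $y$, so the same bound holds for some fixed $y$. \qed

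\section{Proof of Proposition 2}

Form $\lfloor n/L\rfloor\ge\sqrt L/2$ disjoint groups of $L$ indices, and set the remaining labels to zero. Let $k=\lfloor L/2\rfloor$. For each group, draw a known list of $2^k$ independent uniform words in $\{0,1\}^L$. The labels of the group are a uniformly chosen entry of its list.

Call a group unresolved if the following hold:
\begin{itemize}
\item exactly $k$ of its labels are observed;
\item exactly two entries of its list agree with them;
\item the set $S$ of positions where the earlier of these entries is $1$ and the later is $0$ has size at least $L/16$.
\end{itemize}
The first condition has probability of order $L^{-1/2}$. Given it, the second has probability $(1-2^{-k})^{2^k-1}\ge1/e$. Given both, $|S|$ is $\mathrm{Bin}(L-k,1/4)$, with mean at least $L/8$. By the Paley--Zygmund inequality, the third condition has probability bounded away from zero.

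The groups are independent, so some group is unresolved with probability at least an absolute constant, which we call $6\alpha_1$. The rule selects the set $S$ of the first such group, and the empty set if there is none.

Given the lists and the observations, the selected sum is then $0$ or $|S|$ with equal probability. Two conditionally independent copies of it differ by at least $L/16$ with probability at least $3\alpha_1$. Fix lists for which this bound holds. A valid interval covers both copies with probability at least $1-2\alpha_1$. Its length is therefore at least $L/16$ with probability at least $\alpha_1$. This holds on average over the labels, and hence for some fixed labels. \qed

\begin{thebibliography}{99}\small
\bibitem{berk} R. Berk, L. Brown, A. Buja, K. Zhang and L. Zhao. Valid post-selection inference. \emph{Ann. Statist.}, 2013.
\bibitem{blum} A. Blum, A. Kalai and J. Langford. Beating the hold-out: bounds for $K$-fold and progressive cross-validation. \emph{COLT}, 1999.
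\bibitem{drucker} A. Drucker. High-confidence predictions under adversarial uncertainty. \emph{ACM Trans. Comput. Theory}, 2013.
\bibitem{dwork} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Preserving statistical validity in adaptive data analysis. \emph{STOC}, 2015.
\bibitem{gastpar} M. Gastpar, I. Nachum, J. Shafer and T. Weinberger. Fantastic generalization measures are nowhere to be found. \emph{ICLR}, 2024.
\bibitem{gru} A. Gupta, A. Roth and J. Ullman. Iterative constructions and private data release. \emph{TCC}, 2012.
\bibitem{gupta} V. Gupta, M. Huang and P. Rusmevichientong. Debiasing in-sample policy performance for small-data, large-scale optimization. \emph{Oper. Res.}, 2024.
\bibitem{hardt} M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. \emph{FOCS}, 2010.
\bibitem{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 1963.
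\bibitem{joseph} A. Joseph and A. Barron. Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity. \emph{IEEE Trans. Inform. Theory}, 2012.
\bibitem{kearns} M. Kearns and D. Ron. Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. \emph{Neural Comput.}, 1999.
\bibitem{lee} Y. Lee, E. Tchetgen Tchetgen and E. Dobriban. Batch predictive inference. arXiv:2409.13990.
\bibitem{luo} R. Luo and Z. Zhou. Conformalized interval arithmetic with symmetric calibration. \emph{AAAI}, 2025. arXiv:2408.10939.
\bibitem{martinez} D. Martinez-Taboada and A. Ramdas. Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694.
\bibitem{montanari} A. Montanari. Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.}, 2008.
\bibitem{muirhead} R. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.
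\bibitem{patel} Y. Patel, S. Rayan and A. Tewari. Conformal contextual robust optimization. \emph{AISTATS}, 2024.
\bibitem{qiao} M. Qiao and G. Valiant. A theory of selective prediction. \emph{COLT}, 2019.
\bibitem{rosen} D. von Rosen. Moments for the inverted Wishart distribution. \emph{Scand. J. Statist.}, 1988.
\bibitem{weinberger} M. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. \emph{IEEE Trans. Inform. Theory}, 2002.
\bibitem{zhao} L. Zhao, H. Jiang and W. Qi. Beyond prediction residuals: conformal regret calibration for robust contextual linear optimization. arXiv:2611.11973.
\bibitem{zrnic} T. Zrnic and M. Jordan. Post-selection inference via algorithmic stability. \emph{Ann. Statist.}, 2023.
\end{thebibliography}

\end{document}
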